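# Brownian Bridge Limits of Conditioned Renewal Processes outside Sparse Exceptional Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a renewal process conditioned to have $n$ arrivals in $[0,T]$, as the rate $n/T$ tends to infinity with $T$ bounded away from zero. The inter-arrival time $\xi>0$ need not have a density or any regularity. We assume only a lower bound near zero on $G(x)=\mathbb E[\xi;\,\xi\le x]$. If $G(x)\ge e^{-o(1/x)}$, the centered counting process, explicitly normalized, converges to a Brownian bridge outside a set of rates of density zero. If $G(x)$ is bounded below by a power of $x$, the exceptional rates up to $\rho$ lie in $O(\log\log\rho)$ windows of polynomially small relative length. Examples with densities show that $o(1/x)$ cannot be replaced by $c/x$ for any $c>0$, that the order $\log\log\rho$ is attained, and that without a lower bound the limit can be non-Gaussian along a set of upper density one. Under the same hypotheses and outside the same exceptional sets, we obtain a diffusion approximation for the workload of a single server queue.

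*Keywords:* renewal process; conditioned limit; Brownian bridge; exceptional set; exponential family; transitory queues

*MSC:* 60F17, 60K05; 60F10, 60K25

## 1. Introduction

This paper asks how universal the Brownian bridge is among renewal processes conditioned on a large number of arrivals. Let $A$ be a renewal counting process whose inter-arrival time $\xi>0$ has distribution function $F$, and condition on $\mathcal A_n=\{A(T)=n\}$. For a Poisson process the arrival epochs become uniform order statistics, so $n^{-1/2}(A(Tt)-nt)$ converges to a standard Brownian bridge. Honnappa, Jain and Ward [8, 9] proposed that the same limit holds for general renewal processes, which would give a common diffusion model for queues that serve a fixed population in a fixed period.

The statement in [9, Theorem 4.1] does not hold in that generality. The scale of the fluctuations depends on $F$ near zero (Remark 4.1). More seriously, there are laws with densities for which no choice of scale gives a Gaussian limit along all $n$ (Theorem 5.1). A remedy would be to assume regular variation at zero, but that gives up the universality being sought.

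We show that regularity can be dispensed with if a small set of rates $n/T$ is discarded. The hypotheses involve only the truncated mean
$$G(x)=\mathbb E[\xi;\,\xi\le x].$$
Our main result, Theorem 4.1, has an explicit normalization and allows any horizon bounded away from zero, fixed or growing. If
$$x\log G(x)\to0\quad\text{as }x\downarrow0,\tag{1.1}$$
then the Brownian bridge limit holds outside a set of rates of density zero. If, for some $\alpha<\infty$,
$$G(x)\ge x^\alpha\quad\text{for all small }x,\tag{1.2}$$
then it holds outside windows $[\rho_k,\rho_k+\rho_k^{1-1/(6\alpha)}]$, of which only $O(\log\log\rho)$ begin below $\rho$. The exceptional rates depend on $F$ alone.

Both conditions survive mixing $F$ with an arbitrary law on $(0,\infty)$, so they permit atoms, singular parts and oscillation on all scales. For instance, (1.2) holds for every such law with an exponential component of positive weight.

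Theorem 5.1 shows where these results stop. The threshold in (1.1) is sharp, and under (1.2) the number of windows can be of order $\log\log\rho$. With no lower bound on $G$, Gaussian behavior can itself be the exception: a single long gap may dominate the fluctuations for all large $n$ outside intervals $[r_k,r_k^4]$, with $r_k$ growing as fast as we please.

The proof compares the conditioned process with an exponentially tilted i.i.d. sequence. There are two obstacles. The tilted laws need not satisfy a central limit theorem, and even when they do, their arithmetic structure may rule out the usual local limit theorem. For the first, we use convexity properties of the variance function to show that the tilted law can be badly behaved only rarely. For the second, we bound the cost of conditioning crudely and prove concentration strong enough to absorb it. Section 6 applies the result to a single server queue.

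**Existing Literature.** Bridge limits for conditioned sums go back at least to Liggett [12]. Kallenberg [11] describes the possible limits of processes with exchangeable increments, including the one-jump processes of Section 5. The idea of combining exchangeability under $\mathcal A_n$ with [2, Theorem 24.2] comes from [8, 9]. We use none of the limit theorems stated there.

The closest general results concern probabilities rather than paths. Jain and Pruitt [10] obtain logarithmic lower tail asymptotics for nonnegative random walks, and exact asymptotics under stochastic compactness. Burov [5] and Wang and Burov [18] study $\mathbb P(\mathcal A_n)$ for densities of prescribed form at zero. Exact asymptotics for large convolution powers under regularity hypotheses appear in [4, 6]. Tilting followed by a normal approximation is the classical method of Cramér and of Bahadur and Ranga Rao [1].

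Trading regularity for an exceptional set is the principle of Wiman–Valiron theory [7]. Our elementary measure estimates resemble Rosenbloom's probabilistic treatment of that theory [15]; see also [13]. The inequality $V''\ge-2$ used in Lemma 3.1 is a form of Pearson's inequality between skewness and kurtosis [14], and an instance of convexity preservation in exponential families [16]. We know of no earlier theorem for conditioned renewal processes that bounds the set of exceptional rates.

## 2. Notation

Throughout, $F(0)=0$, $F(x)>0$ for all $x>0$, and $\bar F=1-F$. The gaps $\xi_1,\xi_2,\dots$ are i.i.d. with law $F$. We put $S_k=\xi_1+\dots+\xi_k$, $A(t)=\max\{k\ge0:S_k\le t\}$ and $\mathbb P_n=\mathbb P(\,\cdot\mid\mathcal A_n)$, suppressing the dependence on $T$. Weak convergence in the Skorokhod space $\mathcal D[0,1]$ is written $\Rightarrow$. The process $W^0$ is a standard Brownian bridge and $W$ is an independent standard Brownian motion.

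We use three standard results.

**(T1)** *Berry–Esseen inequality* [17]. For $n$ i.i.d. variables with mean $m$ and variance $\sigma^2>0$, the distribution function of the standardized sum is within $\mathbb E|\xi-m|^3/(\sigma^3\sqrt n)$ of the standard normal one.

**(T2)** *Exchangeable invariance principle* [2, Theorem 24.2]. Let $x_{n,1},\dots,x_{n,n}$ be exchangeable. If $\sum_i x_{n,i}\to0$, $\sum_i x_{n,i}^2\to1$ and $\max_i|x_{n,i}|\to0$ in probability, then $\sum_{i\le nt}x_{n,i}\Rightarrow W^0$.

**(T3)** *Hardy–Littlewood maximal inequality.* Let $g$ be continuously differentiable on an interval $J$. The set of $m\in J$ such that $|g(y)-g(m)|>K|y-m|$ for some $y\in J$ has measure at most $2K^{-1}\int_J|g'|$.

## 3. The Tilted Model

For $\lambda>0$ let $\psi=-\log\mathbb Ee^{-\lambda\xi}>0$, and consider the tilted law $e^{\psi-\lambda x}F(dx)$. Its mean is a smooth function of $\lambda$ whose derivative is minus its variance. The mean decreases from $\mathbb E\xi\le\infty$ to $0$, so we may index the tilted laws by their mean $m\in(0,\mathbb E\xi)$.

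Under $\mathbb Q_m$, with expectation $\mathbb E_m$, let the $\xi_i$ be i.i.d. with the tilted law of mean $m$. Write $\lambda(m)$ and $\psi(m)$ for the parameters and $V(m)=\sigma(m)^2$ for the variance. Define
$$h(m)=\frac{\mathbb E_m\xi^2}{m}=m+\frac{V(m)}m,\qquad \Lambda(m)=\psi(m)+\log\frac1m=-\log\mathbb E[\xi e^{-\lambda\xi}],\qquad R(m)=\frac{4\Lambda(m)}{\lambda(m)}.$$
We often omit the argument $m$. Differentiation in $m$ gives
$$\lambda'=-\frac1V,\qquad\psi'=-\frac mV,\qquad\Lambda'=-\frac hV.\tag{3.1}$$
The two lemmas of this section require neither (1.1) nor (1.2).

**Lemma 3.1.**

(i) *The function $h$ is nondecreasing. For all small $m$ and all $x>0$,*
$$m\le h\le\frac{2\Lambda}\lambda,\qquad\log\lambda\le\Lambda\le\lambda x+\log\frac1{G(x)}.\tag{3.2}$$
*In particular, $R\to0$ as $m\to0$.*

(ii) *As $m\to0$, $\ \mathbb E_m[\xi^2e^{\xi/R};\,\xi>R]=o(m^3)$.*

(iii) *For every $y\in(0,\mathbb E\xi)$, $\ \int_0^y|\sigma'(m)|\,dm\le3\sqrt{y\,h(y)}$.*

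*Proof.* (i) As a function of $\lambda$, $\Lambda$ is concave with derivative $h$. This gives the monotonicity. The bounds on $\Lambda$ follow from $e^{-\lambda x}G(x)\le\mathbb E[\xi e^{-\lambda\xi}]\le1/\lambda$. Since $\Lambda\ge0$ at $\lambda=1$, concavity gives $h\le\Lambda/(\lambda-1)\le2\Lambda/\lambda$ for $\lambda\ge2$.

(ii) Once $\lambda R\ge3$, the function $x^2e^{x/R-\lambda x}$ decreases on $[R,\infty)$. The expectation is therefore at most $R^2e^{1+\psi-4\Lambda}\le eR^2m^3$.

(iii) Fix $m_0$, and choose $q(x)=x^2-c_1x-c_0$ orthogonal to $1$ and $x$ under $\mathbb Q_{m_0}$. Put $w(m)=\mathbb E_mq(\xi)=V(m)+m^2-c_1m-c_0$. Then
$$\frac{dw}{d\lambda}=-\mathbb E_m[q(\xi)(\xi-m)],\qquad\frac{d^2w}{d\lambda^2}=\mathbb E_m\big[q(\xi)\big((\xi-m)^2-V\big)\big].$$
At $m_0$ the first expression vanishes and the second equals $\mathbb E_{m_0}q(\xi)^2\ge0$. Hence $w''(m_0)\ge0$, which shows that $V''\ge-2$ everywhere.

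Let $(a,b)$ be a component of $\{V'<0\}\cap(0,y)$. Since $V>0$ and $V(0+)=0$, we have $a>0$ and $V'(a)=0$. Thus $V(b)\ge V(a)-(b-a)^2$, and so $\sigma(a)-\sigma(b)\le b-a$. Summing over components, the total decrease of $\sigma$ on $(0,y)$ is at most $y$. Its total variation is therefore at most $\sigma(y)+2y$. Finally, $\sigma(y)^2+y^2=y\,h(y)$. ∎

The next definition isolates what we need from a tilted law.

**Definition 3.1 (Regular sequence).** A sequence of means $m\to0$ is *regular* if $V/m^3\to\infty$ and there are numbers $\ell=\ell(m)$ such that, eventually along the sequence,
$$\log\lambda\le\lambda\ell\le4\Lambda,\tag{R1}$$
$$\mathbb E_m\big[(\xi-m)^2e^{|\xi-m|/\ell}\big]\le13V,\tag{R2}$$
and such that
$$\frac{V}{m\,\ell^2\Lambda}\to\infty.\tag{R3}$$

Condition (R2) is preserved when $\ell$ is increased. It can be checked in two ways.

**Lemma 3.2.**

(i) *If $m$ is small and $V\ge m^3$, then (R2) holds with $\ell=R$.*

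(ii) *Let $K\ge1$ and $m+\sigma(m)/K<\mathbb E\xi$. Suppose that $\sigma(y)\le2\sigma(m)$ for all $y>0$ with $|y-m|\le\sigma(m)/K$. Then (R2) holds with $\ell=4K\sigma(m)$.*

*Proof.* (i) Since $m\le R$, the event $\{\xi\le R\}$ contributes at most $eV$. Its complement contributes $o(m^3)$ by Lemma 3.1(ii).

(ii) Write $\sigma=\sigma(m)$, and let $y(\theta)$ be the mean at tilt $\lambda-\theta$. Then $y(0)=m$, and $y'=V(y)\le4\sigma^2$ as long as $|y-m|\le\sigma/K$. Hence, for $|\theta|\le1/\ell$, the tilt stays positive and $|y(\theta)-m|\le\sigma/K$. For such $\theta$,
$$\mathbb E_m\big[(\xi-m)^2e^{\theta(\xi-m)}\big]=\exp\Big(\int_0^\theta(y(r)-m)\,dr\Big)\Big(V(y(\theta))+(y(\theta)-m)^2\Big)\le5e^{1/4}\sigma^2 .$$
Add the bounds for $\theta=\pm1/\ell$ and note that $10e^{1/4}<13$. ∎

## 4. The Conditioned Renewal Model

### 4.1. A Change of Measure

Given $n$ and $T$, put $m=T/n$. On the $\sigma$-algebra generated by $\xi_1,\dots,\xi_n$ we have $d\mathbb P/d\mathbb Q_m=e^{\lambda S_n-n\psi}$. Given these gaps, $\mathcal A_n$ has probability $\bar F(T-S_n)\mathbf 1\{S_n\le T\}$. Therefore
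$$\frac{d\mathbb P_n}{d\mathbb Q_m}=\frac1Z\,e^{-\lambda(T-S_n)}\,\bar F(T-S_n)\,\mathbf 1\{S_n\le T\},\qquad Z=e^{n\psi-\lambda T}\,\mathbb P(\mathcal A_n),\tag{4.1}$$
whenever $Z>0$. In particular, $\xi_1,\dots,\xi_n$ are exchangeable under $\mathbb P_n$.

### 4.2. Asymptotics outside an Exceptional Set

Define the normalized counting process
$$\hat A_n(t)=\frac{A(Tt)-nt}{b_n},\quad t\in[0,1],\qquad b_n=\sqrt n\,\frac{\sigma(m)}m,\qquad m=\frac Tn .$$

**Definition 4.1.** The *bridge limit holds off* a set $\mathcal E\subset(0,\infty)$ if the following is true. For every sequence of pairs $(n,T)$ with $T$ bounded away from zero, $n/T\to\infty$ and $n/T\notin\mathcal E$, we have $\mathbb P(\mathcal A_n)>0$ eventually, and $\hat A_n\Rightarrow W^0$ under $\mathbb P_n$.

The first proposition transfers information from the tilted model to the conditioned one.

**Proposition 4.1.** *Consider a sequence of pairs $(n,T)$ with $T$ bounded away from zero, such that the means $m=T/n$ form a regular sequence. Then $\mathbb P(\mathcal A_n)>0$ eventually, and $\hat A_n\Rightarrow W^0$ under $\mathbb P_n$.*

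The next two show that regularity rarely fails.

**Proposition 4.2.** *Under (1.1) there is a set $E\subset\mathbb N$ of natural density zero such that every sequence $m\to0$ with $\lfloor1/m\rfloor\notin E$ is regular.*

**Proposition 4.3.** *Assume (1.2), and call $m$ bad if $V/m\le\lambda^{-7/4}$.*

(i) *Every sequence $m\to0$ of means that are not bad is regular.*

(ii) *The reciprocals of the sufficiently small bad means are covered by intervals $[\rho_k,\rho_k+\rho_k^{1-1/(6\alpha)}]$, where $\#\{k:\rho_k\le\rho\}=O(\log\log\rho)$.*

(iii) *If $\log G(x)/\log x$ converges as $x\downarrow0$, then no sufficiently small mean is bad.*

Together they give the main result.

**Theorem 4.1.** *Let $F$ be a law on $(0,\infty)$ with $F(x)>0$ for all $x>0$.*

(i) *If (1.1) holds, then the bridge limit holds off $\bigcup_{j\in E}[j,j+1]$, where $E\subset\mathbb N$ has density zero. In particular, for each fixed $T>0$, $\hat A_n\Rightarrow W^0$ along a set of integers $n$ of density one.*

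(ii) *If (1.2) holds, then the bridge limit holds off*
$$\bigcup_k\big[\rho_k,\ \rho_k+\rho_k^{1-1/(6\alpha)}\big],$$
*where the finite or infinite sequence $(\rho_k)$ satisfies $\#\{k:\rho_k\le\rho\}=O(\log\log\rho)$.*

(iii) *If $\log G(x)/\log x$ has a finite limit as $x\downarrow0$, then the bridge limit holds with no exceptional rates.*

*The set $E$ and the sequence $(\rho_k)$ do not depend on $T$.*

*Proof.* Combine Proposition 4.1 with Propositions 4.2 and 4.3. For the last assertion of (i), each interval $[j,j+1]$ contains at most $T+1$ of the rates $n/T$. For (iii), a finite limit implies (1.2) with any larger exponent. ∎

**Remark 4.1.** Suppose $F$ is regularly varying at zero with index $\beta\in(0,\infty)$. Then part (iii) applies. Karamata's Abelian theorem [3] gives $\mathbb E[\xi^ke^{-\lambda\xi}]\sim\beta\,\Gamma(\beta+k)\lambda^{-k}F(1/\lambda)$, so $V/m^2\to1/\beta$. Hence
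$$n^{-1/2}(A(Tt)-nt)\Rightarrow\beta^{-1/2}W^0 .$$
Within this class, the standard bridge of [9] appears only when $\beta=1$.

It remains to prove the three propositions.

*Proof of Proposition 4.1.* All inequalities below are meant for sufficiently late terms of the sequence. Put
$$s^2=nV=\frac{TV}m,\qquad\omega=1+\log^+T,\qquad L=\omega\lambda\ell,\qquad\kappa=\frac{s^2}{\omega^2\ell^2\Lambda}.$$
Since $T/\omega^2$ is bounded below, (R3) gives $\kappa\to\infty$. By (R1), $\omega\log\lambda\le L\le4\omega\Lambda$ and $\ell\le R\to0$. Using also $V/m^3\to\infty$ and $s^2\le Th$, we obtain
$$\omega\ell=o(s),\qquad m=o(s),\qquad s=o(T),\qquad s\le e^{\omega}.\tag{4.2}$$

*Step 1: the cost of conditioning.* By (R2), $\mathbb E_m|\xi-m|^3\le13\ell V$. The error in (T1) for $(S_n-T)/s$ is thus at most $13\ell/s$. Since $\ell/s\to0$, the standard normal mass of $(-100\ell/s,0]$ is at least $33\ell/s$. Therefore
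$$\mathbb Q_m(T-100\ell<S_n\le T)\ge7\ell/s .$$
As $\bar F(100\ell)\to1$ and $\ell\ge1/\lambda$, it follows that
$$Z\ge e^{-100\lambda\ell}\,\ell/s\ge e^{-100\lambda\ell}\lambda^{-1}e^{-\omega}\ge e^{-102L}.$$
So $\mathbb P(\mathcal A_n)>0$, and every event $B$ determined by the first $n$ gaps satisfies
$$\mathbb P_n(B)\le e^{102L}\,\mathbb Q_m(B).\tag{4.3}$$
Also, (4.1) gives $\mathbb P_n(T-S_n>103\,\omega\ell)\le e^{-L}$. By (4.2),
$$(T-S_n)/s\to0\quad\text{in }\mathbb P_n\text{-probability}.\tag{4.4}$$

*Step 2: truncation.* Let $D=500\,\omega\Lambda/\lambda$. Then
$$\mathbb Q_m\Big(\max_{i\le n}\xi_i>D\Big)\le ne^{\psi-\lambda D}=Te^{\Lambda-500\omega\Lambda}\le e^{-498\omega\Lambda}.$$
Since $102L\le408\,\omega\Lambda$, (4.3) shows that $\mathbb P_n(\max_{i\le n}\xi_i>D)\to0$.

*Step 3: the sum of squares.* Let $Y_i=(\xi_i-m)^2\mathbf 1\{\xi_i\le D\}$. Since $D\ge R\ge m$, Lemma 3.1(ii) gives $\mathbb E_mY_1=V-o(m^3)$. Thus $n\mathbb E_mY_1\sim s^2$.

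Fix $\varepsilon\in(0,1/2]$ and put $\theta=\varepsilon/(\ell D)$. Then
$$\theta Y_1\le\frac{|\xi_1-m|}{2\ell},\qquad\theta\ell^2\le\frac\varepsilon{125},\qquad\theta s^2=\frac{\varepsilon\kappa L}{500}.$$
By (R2) and the inequality $x^2\le8e^{x/2}$ for $x\ge0$,
$$\mathbb E_m[Y_1e^{\theta Y_1}]\le13V,\qquad\mathbb E_m[Y_1^2e^{\theta Y_1}]\le104\,\ell^2V.$$
Since $e^x\le1+x+x^2e^{|x|}/2$, we get $\mathbb E_me^{\pm\theta Y_1}\le\exp(\pm\theta\,\mathbb E_mY_1+52\,\theta^2\ell^2V)$. Markov's inequality now yields
$$\mathbb Q_m\Big(\Big|\sum_{i\le n}Y_i-n\mathbb E_mY_1\Big|>\varepsilon s^2\Big)\le2e^{-\theta s^2(\varepsilon-52\theta\ell^2)}\le2e^{-\varepsilon^2\kappa L/1000},$$
$$\mathbb Q_m\Big(\max_{i\le n}Y_i>\varepsilon s^2\Big)\le\frac{n\,\mathbb E_m[Y_1e^{\theta Y_1}]}{\varepsilon s^2e^{\varepsilon\theta s^2}}\le\frac{13}\varepsilon\,e^{-\varepsilon^2\kappa L/500}.$$
Because $\kappa\to\infty$, both bounds still tend to zero after multiplication by $e^{102L}$.

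With (4.3), (4.4) and Step 2, this verifies the hypotheses of (T2) under $\mathbb P_n$ for $x_{n,i}=(\xi_i-m)/s$. Hence
$$\hat S_n(t):=\frac{S_{\lfloor nt\rfloor}-\lfloor nt\rfloor m}{s}\Rightarrow W^0 .$$

*Step 4: inversion.* Let $k=A(Tt)$. Uniformly in $t\in[0,1]$,
$$0\le Tt-S_k\le\max\Big\{\max_{i\le n}\xi_i,\ T-S_n\Big\}=o_{\mathbb P_n}(s).$$
Since $b_n=s/m$, it follows that
$$\hat A_n(t)=\frac{km-Tt}s=-\hat S_n(k/n)+o_{\mathbb P_n}(1)$$
uniformly in $t$. In particular, $\sup_t|\hat A_n(t)|$ is tight. So $k/n-t=s\hat A_n(t)/T$ tends to zero uniformly, in probability. As $W^0$ is continuous and symmetric, $\hat A_n\Rightarrow W^0$. ∎

*Proof of Proposition 4.2.* Taking $x=\varepsilon/\sqrt\lambda$ in (3.2), with $\varepsilon>0$ arbitrary, shows that $\Lambda=o(\sqrt\lambda)$. We work in a block $[M,2M]$, where $M=2^{-i}\to0$. Put
$$\eta=\sup_{m\le4M}\frac{\Lambda(m)^2}{\lambda(m)},\qquad\delta=\eta^{1/3}\to0 .$$
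By (3.2),
$$h\Lambda\le2\eta\quad\text{and}\quad\lambda m^2\le4\eta\qquad\text{for }m\le4M.\tag{4.5}$$
In particular, $M\le2\delta^3$. We first remove a set of measure $o(M)$ from the block.

*Step 1: small variance.* Remove the points where $V\le m^3/\delta$. By (3.1) and (4.5), their measure is at most
$$\frac{8M^3}\delta\int_M^{2M}\frac{dm}V\le\frac{8M^3\lambda(M)}\delta\le32\,\delta^2M .$$
Remove also the points where $V\le m\lambda^{-5/4}$. Since $dm=-V\,d\lambda$, their measure is at most
$$2M\int_{\lambda(2M)}^\infty\lambda^{-5/4}\,d\lambda=o(M).$$

*Step 2: rapidly changing variance.* Split the block into $J_+=\{h>8M\}$ and $J_-=\{h\le8M\}$, ignoring either set if it is empty. Put $y_+=4M$ and $y_-=\max J_-$. We claim that
$$h(y_\pm)\,\Lambda(m)\le16\eta\qquad\text{for }m\in J_\pm.\tag{4.6}$$
For $m\in J_-$ this follows from $h(y_-)\le8M\le8h(m)$ and (4.5). For $m\in J_+$ and $z\in[m,4M]$, monotonicity gives $h(z)\ge2z$, so $V(z)\ge z\,h(z)/2$. By (3.1),
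$$\Lambda(m)\le\Lambda(4M)+2\log4\le2\Lambda(4M),$$
and (4.5) applies at $4M$. This proves the claim.

Define $K_\pm=\delta^{-1}\sqrt{h(y_\pm)/M}\ge1$. From (4.6) and $V\le mh$,
$$K_\pm^2\,\Lambda(m)\le\frac{16\delta}M,\qquad\frac{\sigma(m)}{K_\pm}\le\sqrt2\,\delta M\qquad\text{for }m\in J_\pm.\tag{4.7}$$
Remove from $J_\pm$ the points within $2\delta M$ of $y_\pm$. Remove also those points $m$ at which the bound
$$|\sigma(y)-\sigma(m)|\le K_\pm|y-m|\qquad\text{for all }y\in(0,y_\pm]\tag{4.8}$$
fails. Lemma 3.1(iii) gives $\int_0^{y_\pm}|\sigma'|\le6\delta MK_\pm$. By (T3), the latter points have measure at most $12\delta M$.

*Step 3: the set $E$.* The block is tiled by the intervals $I_j=[1/(j+1),1/j]$ with $1/(2M)\le j<1/M$. Their lengths lie between $M^2$ and $4M^2$. Put $j$ in $E$ if all of $I_j$ has been removed. This happens for $o(1/M)$ values of $j$ in the block, so $E$ has density zero.

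*Step 4: regularity on the other intervals.* Let $m\in I_j$ with $j\notin E$, and choose a surviving point $m_*\in I_j$. Let $K$ and $y_*$ be the values of $K_\pm$ and $y_\pm$ attached to $m_*$, and write $\sigma_*=\sigma(m_*)$ and $\lambda_*=\lambda(m_*)$.

Step 1 gives $\sigma_*^2\ge M^3/\delta$, and (4.7) gives $K\le4\sqrt{\delta/M}$. Hence $K|I_j|\le16\delta\sigma_*$. Since $M=o(\delta)$, we have $I_j\subset(0,y_*]$. So (4.8) shows that $\sigma\sim\sigma_*$ uniformly on $I_j$. By (3.1) and Step 1,
$$|\Lambda(m)-\Lambda(m_*)|=O(M+M^3/\sigma_*^2)=o(1),$$
$$|\lambda(m)-\lambda_*|=O(M^2/\sigma_*^2)=O(M\lambda_*^{5/4})=o(\lambda_*),$$
where the last equality uses $M\le\lambda_*^{-1/2}$ from (4.5). At $m$ itself we therefore have
$$V/m^3\to\infty,\qquad V/m\ge\tfrac12\lambda^{-5/4},\qquad K^2\Lambda\le32\delta/M.\tag{4.9}$$

Let $y>0$ satisfy $|y-m|\le\sigma(m)/(2K)$. By (4.7), $y\le m_*+4M^2+\sqrt2\,\delta M\le y_*$. Hence (4.8) gives
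$$\sigma(y)\le\sigma_*+K|I_j|+\sigma(m)/2\le2\sigma(m).$$
By Lemma 3.2, condition (R2) holds both for $\ell=8K\sigma(m)$ and for $\ell=R$. Thus
$$\ell=\max\big\{\lambda^{-1}\log\lambda,\ \min\{8K\sigma(m),R\}\big\}$$
satisfies (R1) and (R2). Finally, (4.9) and $\Lambda\le\sqrt\lambda$ give
$$\frac V{m\ell^2\Lambda}\ge\min\Big\{\frac{\lambda^{1/4}}{2\log^2\lambda},\ \frac1{4096\,\delta}\Big\}\to\infty,$$
which is (R3). ∎

*Proof of Proposition 4.3.* Taking $x=1/\lambda$ in (3.2) gives, for small $m$,
$$\Lambda\le1+\alpha\log\lambda.\tag{4.10}$$

(i) Take $\ell=R$, so that (R1) holds. If $m$ is not bad, then
$$\frac V{mR^2\Lambda}\ge\frac{\lambda^{1/4}}{16\Lambda^3}\to\infty .$$
This is (R3). Since $m\le R$, it also gives $V/m^3\to\infty$. Lemma 3.2(i) then gives (R2).

(ii) Fix a large $u$ and put $\delta=u^{-1/4}$. Let $B_u$ be the compact set of bad means with $u\le\lambda(m)\le u^{5/4}$. Take $m_0\in B_u$ and set $m_1=(1-\delta)m_0$. Monotonicity of $h$ gives
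$$\frac{V(y)}y=h(y)-y\le u^{-7/4}+m_0-y\qquad\text{for }y\le m_0 .$$
We integrate (3.1) over $[m_1,m_0]$, distinguishing two cases. If $m_0\le u^{-11/8}$, then
$$\lambda(m_1)\ge\frac{\delta m_0}{m_0(u^{-7/4}+\delta m_0)}=\frac1{u^{-3/2}+m_0}>u^{5/4}.$$
In this case $B_u$ has no point at or below $m_1$. If $m_0>u^{-11/8}$, then
$$\psi(m_1)-\psi(m_0)\ge\log\big(1+\delta m_0u^{7/4}\big)\ge\tfrac18\log u.\tag{4.11}$$

Now cover $B_u$ greedily. Start with its largest point $m_0$ and use the interval $[m_1,m_0]$. Repeat with the largest point of $B_u$ not exceeding $m_1$, and so on. Every step except possibly the last falls under (4.11). On $B_u$ we have $0\le\psi\le1+\frac54\alpha\log u$ by (4.10). Hence there are at most $10\alpha+2$ steps.

For each interval used, put $\rho_*=1/m_0$. By (3.2) and (4.10),
$$\sqrt u\le\rho_*\le e^{\Lambda(m_0)}\le e\,u^{5\alpha/4}.$$
The reciprocals of its points lie in $[\rho_*,(1+2\delta)\rho_*]$, and $2\delta\le\rho_*^{-1/(6\alpha)}$ for large $u$.

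Apply this with $u=u_j=2^{(5/4)^j}$ for all large $j$. The sets $B_{u_j}$ contain all sufficiently small bad means. Since $\rho_*\ge\sqrt{u_j}$, only $O(\log\log\rho)$ values of $j$ contribute a window beginning below $\rho$.

(iii) Call the limit $\alpha_0$. It is at least $1$, because $G(x)\le x$. With $x=\lambda^{-1}\log^2\lambda$,
$$e^{-1}G(1/\lambda)\le e^{-\Lambda}\le G(x)+xe^{-\lambda x},$$
so $\Lambda\sim\alpha_0\log\lambda$. For each $\varepsilon>0$, the increase of $\Lambda$ between the tilts $\lambda$ and $\lambda^{1+\varepsilon}$ therefore tends to infinity. By concavity, this increase is at most $h\lambda^{1+\varepsilon}$. Together with (3.2), this gives $h=\lambda^{-1+o(1)}$.

Suppose there are bad means $m_0\to0$. Put $u=\lambda(m_0)$ and define $m_1$ as in (ii). Then $m_0=h(m_0)-V(m_0)/m_0=u^{-1+o(1)}$, so (4.11) applies. On the other hand, $m_1\le h(m_1)=\lambda(m_1)^{-1+o(1)}$ forces $\lambda(m_1)=u^{1+o(1)}$. Hence
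$$\psi(m_1)-\psi(m_0)\le\Lambda(m_1)-\Lambda(m_0)=o(\log u),$$
which contradicts (4.11). ∎

## 5. Sharpness of the Limit Theorem

In this section $T=1$.

**Definition 5.1 (One-gap behavior).** The process has *one-gap behavior* along a sequence $n\to\infty$ if there are constants $d_n>0$ and $\beta_n\in[0,1]$, and random variables $U_n$ uniform on $\{1/n,\dots,1\}$, such that for each $t\in(0,1)$,
$$\frac{A(t)-nt}{nd_n}=(1+\beta_n)t-\mathbf 1\{U_n\le t\}+o_{\mathbb P_n}(1).$$

In that case $A(1/2)$, suitably centered and scaled, converges to a symmetric two-point law. By convergence of types, no centering and scaling gives it a nondegenerate Gaussian limit along any subsequence.

We shall use a standard fact about sampling without replacement. If fixed numbers $x_1,\dots,x_n$ are put in uniformly random order, the sum of the first $k$ has
$$\text{mean }\ \frac kn\sum_ix_i\qquad\text{and variance at most }\ \sum_ix_i^2.\tag{5.1}$$
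By exchangeability, this applies under $\mathbb P_n$ conditionally on the unordered gaps.

**Lemma 5.1.** *Let $d=d_n\to0$ and $\beta=\beta_n\in[0,1]$. Suppose that, with $\mathbb P_n$-probability tending to one, one of the first $n$ gaps equals $d+o(d)$, all the others are $o(d^2)$, and $1-S_n=\beta d+o(d)$, with deterministic bounds on the error terms. Then the process has one-gap behavior.*

*Proof.* Let $nU_n$ be the index of the largest gap, with ties broken at random. Replace that gap by zero. The resulting numbers have sum $1-(1+\beta)d+o(d)$ and sum of squares $o(d^2)$. By (5.1), for any deterministic $k=k_n\le n$,
$$S_k=\frac kn\big(1-(1+\beta)d\big)+d\,\mathbf 1\{U_n\le k/n\}+o_{\mathbb P_n}(d).$$
The short gaps sum to $1-o(1)$, so $nd\to\infty$. For fixed real $z$, take $k=\lceil nt+znd\rceil$. Then
$$\frac{S_k-t}d=z-(1+\beta)t+\mathbf 1\{U_n\le t\}+o_{\mathbb P_n}(1).$$
Since $\{S_k\le t\}=\{A(t)\ge nt+znd\}$, letting $z$ range over a fine finite grid in $[-2,3]$ proves the claim. ∎

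**Theorem 5.1.**

(i) *For every $c>0$ there is a law with a density for which $x\log G(x)\to-c$ and the following holds: there is no subsequence, and no choice of constants $\gamma_n>0$, along which $(A(t)-nt)/\gamma_n\Rightarrow W^0$ under $\mathbb P_n$.*

(ii) *There are a law with a density, satisfying (1.2) with $\alpha=13$, and numbers $\rho_k\sim2^{6^{k+1}}$, such that the process has one-gap behavior as $n\to\infty$ within $\bigcup_k[\rho_k,\rho_k+\frac12\rho_k^{5/6}]$.*

(iii) *For every function $g:(0,\infty)\to(0,\infty)$ there are a law with a density and numbers $r_k\uparrow\infty$ with $r_{k+1}\ge g(r_k)$, such that the process has one-gap behavior as $n\to\infty$ outside $\bigcup_k[r_k,r_k^4]$.*

With $g(r)=e^r$ in (iii), the non-Gaussian behavior occurs along a set of upper density one.

*Proof.* (i) Consider the inverse Gaussian densities
$$f_m(x)=\sqrt{c/\pi}\;x^{-3/2}\exp\Big(-\frac{c(x-m)^2}{m^2x}\Big).$$
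Let $F$ have density $f_1$, so that $x\log G(x)\to-c$. Its tilt with mean $m=1/n$ is $f_m$, and $\lambda=c(n^2-1)$.

Under $\mathbb Q_m$, the density of $S_n$ is $f_1$ with $c$ replaced by $cn^2$. So $\mathbb Q_m(1-m\le S_n\le1)$ is bounded away from zero, and for some $c_1>0$,
$$Z\ge c_1e^{-\lambda m}\ge c_1e^{-cn}.$$
By (4.1), $\mathbb P_n(1-S_n>2m)\to0$.

The variables $\chi_i=c(\xi_i-m)^2/(m^2\xi_i)$ satisfy $\mathbb E_me^{\chi_i/2}=\sqrt2$. Hence
$$\mathbb P_n\Big(\sum_{i\le n}\chi_i>(2c+2)n\Big)\le c_1^{-1}2^{n/2}e^{-n}\to0 .$$
Outside this event, $\sum_i(\xi_i-m)^2/\xi_i\le Cm$ with $C=(2c+2)/c$. This implies $\xi_i\le(C+2)m$ for every $i\le n$, and then $\sum_i(\xi_i-m)^2\le C(C+2)m^2$.

Outside these two events, (5.1) shows that the conditional second moment of $S_k-km$ is $O(m^2)$, uniformly in $k$. Since $\{A(1/2)\ge k\}=\{S_k\le1/2\}$, Chebyshev's inequality shows that $A(1/2)-n/2$ is tight. A continuous limit requires $\gamma_n\to\infty$, because $A$ has unit jumps. The limit would then vanish at $t=1/2$, so it cannot be $W^0$.

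(ii) Let $a_k=2^{-6^k}$ for $k\ge1$. Spread mass $a_k$ uniformly over $[a_k-a_k^2,a_k]$, and normalize the sum of these measures to obtain $F$. For $a_{k+1}\le x<a_k$ we have $G(x)\ge a_{k+1}^2/2\ge x^{12}/2$. This gives (1.2).

Fix a large $k$, and write $d=a_k$, $a=a_{k+1}=d^6$ and $\rho_k=(1-3d/2)/a$. For $n$ in the $k$th window,
$$d\le1-na\le3d/2 .$$
Call a gap *medium* if it lies in $[a-a^2,a]$, *long* if it is larger, and *short* if it is smaller. Before normalization, the medium gaps have mass $a$, the long ones mass at most $1$, and the short ones mass at most $2a^6$.

If $S_n\le1$ and there are $i$ long and $j$ short gaps, then
$$i(d-d^2-a)\le3d/2+(j+1)a .$$
Hence $i\le j+1$. Since $n\le1/a$, the configurations with $S_n\le1$ and $j\ge1$ have total product mass at most
$$\sum_{j\ge1}\sum_{i=0}^{j+1}n^{i+j}(2a^6)^ja^{n-i-j}\le2a^{n-2}\sum_{j\ge1}(2a^2)^j\le8a^n .$$
Those with $i=j=0$ have mass $a^n$. When $i=1$ and $j=0$, we have $S_n\le1$ exactly when the long gap lies in $[d-d^2,d]$. These configurations have mass $(nd/a)\,a^n$, and $nd/a\to\infty$.

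On this dominant class, $1-S_n=\beta d+O(d^2)$ with $\beta=(1-na-d)/d\in[0,1/2]$. The additional weight $\bar F(1-S_n)$ in $\mathbb P_n$ tends to one on this class and never exceeds one. Lemma 5.1 applies.

(iii) We construct finite measures $\mu_1,\mu_2,\dots$ inductively, with $\mu_k$ of mass at most $2^{-k}$ and supported in $[a_k/2,1]$. The aim is to make the condition $S_n=1$ force a long gap for reasons of parity. Set $a_0=1$.

At stage $k$, let $\pi=\sum_{i<k}\mu_i$, which is supported in $[a_{k-1}/2,1]$. Choose $a=a_k$ very small, with $1/a$ an odd multiple of $1/2$. Choose $d\in[a_{k-1}/16,a_{k-1}/8]$ with $d/a$ also an odd multiple of $1/2$. We may take $a$ so small that $N=\lfloor d^3/a\rfloor\ge d^3/(2a)$. Let $\mathcal I_k$ be the set of integers in $[3d^{-3},1/(2a)]$.

For $n\in\mathcal I_k$, the integer $(1-d)/a$ lies between $n-1$ and $N(n-1)$. So $1-d$ is a sum of $n-1$ elements of $\{a,2a,\dots,Na\}$. For parameters $\varepsilon,\lambda>0$, put
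$$\zeta=\delta_a+\delta_{2a}+\dots+\delta_{Na}+\varepsilon\delta_d,\qquad\mu(dx)=e^{\lambda(x-2d)}\zeta(dx),$$
where $\delta_x$ is the unit mass at $x$.

On $\{S_n\le1\}$, the measure $(\pi+\mu)^{\otimes n}$ is proportional to
$$e^{-\lambda(1-S_n)}\big(e^{-\lambda(x-2d)}\pi+\zeta\big)^{\otimes n}.$$
The support of $\pi$ lies strictly above $2d$. So, as $\lambda\to\infty$, this measure on $\{S_n\le1\}$ converges in total variation to the restriction of $\zeta^{\otimes n}$ to $\{S_n=1\}$. Every configuration charged by the limit has an odd number of gaps equal to $d$, and some have exactly one. Call those with exactly one *good*.

Choose $\varepsilon$ small and then $\lambda$ large so that, for every $n$ in the finite set $\mathcal I_k$, the good configurations carry more than a fraction $1-1/k$ of the $(\pi+\mu)^{\otimes n}$-mass of $\{S_n\le1\}$. Increasing $\lambda$ also makes the mass of $\mu$ as small as required.

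Obtain $\mu_k$ by spreading each atom $x$ of $\mu$ uniformly over $[x-\tau,x]$, where $0<\tau\le ad^2$. Good configurations remain in $\{1-d^2\le S_n\le1\}$. As $\tau\downarrow0$, the total mass of $\{S_n\le1\}$ converges to its previous value. The strict inequality above therefore persists for small $\tau$. It also persists when the later stages are added, provided their total mass is small enough, which we require of them.

Let $F$ be the normalization of $\sum_k\mu_k$. On good configurations the weight $\bar F(1-S_n)$ is at least $\bar F(d^2)$, which tends to one as $k\to\infty$. Lemma 5.1, with $\beta=0$, gives one-gap behavior along $\bigcup_k\mathcal I_k$.

Finally, put $r_k=1/(2a_k)$. The choice of $a_k$ allows $r_k\ge10^5$ and $r_{k+1}\ge\max\{g(r_k),r_k^5\}$. At stage $k+1$ we have $3d^{-3}\le3(32r_k)^3\le r_k^4$. Thus $\mathcal I_{k+1}$ contains every integer between $r_k^4$ and $r_{k+1}$. ∎

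## 6. An Application to the Transient Workload

Consider an initially empty single server queue fed by the conditioned arrivals. The service requirements $\nu_1,\nu_2,\dots$ are nonnegative and i.i.d., independent of the arrivals, with mean $1$ and variance $v\in(0,\infty)$. Put
$$w_n^2=b_n^2+nv,\qquad q_n=b_n^2/w_n^2 .$$
Fix $\theta\in\mathbb R$, and let the server work at speed $(n+\theta w_n)/T$. Along the sequences of Definition 4.1 we have $b_n/n\le\sqrt{h/T}\to0$, so this speed is eventually positive.

The workload at time $Tt$ is $\Phi(X_n)(t)$, where
$$X_n(t)=\sum_{i\le A(Tt)}\nu_i-(n+\theta w_n)t,\qquad\Phi(x)(t)=x(t)+\sup_{r\le t}(-x(r))_+ .$$
Let $e$ denote the identity map on $[0,1]$.

**Proposition 6.1.** *Assume one of the three hypotheses of Theorem 4.1. Let $n/T\to\infty$ outside the corresponding exceptional set, with $T$ bounded away from zero. Then the Prokhorov distance between the law of $\Phi(X_n)/w_n$ under $\mathbb P_n$ and the law of*
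$$\Phi\big(\sqrt{q_n}\,W^0+\sqrt{1-q_n}\,W-\theta e\big)$$
*tends to zero.*

*Proof.* It suffices to consider subsequences along which $q_n\to q\in[0,1]$. Put $\hat B_n(t)=(nv)^{-1/2}\sum_{i\le nt}(\nu_i-1)$. Then
$$\frac{X_n(t)}{w_n}=\sqrt{q_n}\,\hat A_n(t)+\sqrt{1-q_n}\,\hat B_n\big(A(Tt)/n\big)-\theta t .$$
Theorem 4.1, Donsker's theorem and independence give $(\hat A_n,\hat B_n)\Rightarrow(W^0,W)$. Also $A(Tt)/n\to t$ uniformly, in probability. By the random time change theorem,
$$X_n/w_n\Rightarrow\sqrt q\,W^0+\sqrt{1-q}\,W-\theta e .$$
The map $\Phi$ is continuous and positively homogeneous. Both sequences of laws in the statement therefore have the same limit. ∎

### 6.1. Comparison with the unconditioned approximation

In the usual heavy-traffic approximation of a $GI/GI/1$ queue, the Gaussian input has variance $n(c_a^2+v)t$, where $c_a^2$ is the squared coefficient of variation of $F$. In Proposition 6.1 the corresponding variance is
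$$n\Big(\frac{V(m)}{m^2}\,t(1-t)+vt\Big),\qquad m=\frac Tn .$$
Conditioning thus has two effects. It ties down the arrival noise at the end of the horizon, as anticipated in [9]. It also replaces $c_a^2$ by the squared coefficient of variation of the tilted law, which is governed by the shortest gaps.

For example, Remark 4.1 shows that $V(m)/m^2\to1$ for every hyperexponential law, however large $c_a^2$ is. For a gamma or Weibull law of shape $\beta$, the limit is $1/\beta$. Proposition 6.1 does not require this ratio to converge, so the approximation can be used with the value computed from $F$ at the observed rate $n/T$.
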